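# The Cost of Reaching a Local Optimum with Part-wise Improvement Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Part-wise Coactive Learning (Dragone et al. 2018) elicits preferences over a configuration with $n$ parts by asking the user to improve one part at a time. Its goal is a configuration that no change to a single part can improve. We determine how fast this goal can be approached in the worst case. Suppose that the utility is linear with weights of norm at most $W$, that each part affects at most $S$ features bounded by $D$, and that the user is conditionally $\alpha$-informative. If $S$ is at least a constant times $n+T/n$, the minimax expected gain still available from a single part after $T$ rounds is

$$\Theta\Big(DW\sqrt S\,\min\Big\{1,\frac{n^{3/2}}{\alpha T}\Big\}\Big).$$

The upper bound is attained by keeping the user's edits and learning nothing. The lower bound holds for all randomized learners, even when every improvement is optimal; its instances have large, densely coupled parts. In contrast, if the user sees two parts and chooses informatively which one to edit, $O(n)$ rounds suffice at fixed $\alpha$ and relative accuracy. We also give an example on which the original algorithm never approaches a local optimum.

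## Introduction

In constructive preference elicitation, a system assembles an object, such as a training plan or the furnishing of a hotel, for a user whose utility it does not know. Coactive Learning (CL) obtains the missing information by asking the user to improve a proposal (Shivaswamy and Joachims 2015). Large objects are hard to inspect, so Dragone et al. (2018) proposed showing only one part in each round. Their algorithm, PCL, comes with a bound on the regret of the displayed part, whose leading term is $O(1/\sqrt T)$ and has no explicit dependence on the number $n$ of parts. They conclude that PCL approaches a local optimum.

This leaves two issues. First, the bound has a second term that need not vanish, and we show that the conclusion can fail with just two parts. Second, local optimality concerns all the parts of one configuration, whereas the bound concerns one part of each configuration in a changing sequence. Every part has to be inspected, so about $n$ rounds are clearly necessary. One might hope that, at a fixed accuracy, a repaired algorithm would need only a constant number of passes over the parts.

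Here we show that no algorithm achieves this. With one basic part per round, and enough features per part, the worst-case number of rounds at a small fixed relative accuracy is $\Theta(n^{3/2}/\alpha)$. Our bound is tight simultaneously in $n$, $\alpha$ and $T$. It is matched by a procedure that ignores the features, so in the worst case a utility model saves only a constant factor. The hard instances have parts with polynomially many bits, and every two parts share features.

The extra factor $\sqrt n$ arises because an improvement does not tell the learner how much it matters. The factor disappears if the user sees two parts and edits one of her choice, gaining an $\alpha$ fraction of the best gain available in either.

We first discuss related work. The Method section describes the protocols, two learners and the hard problem. The Analysis section establishes the bounds, and we end with open questions.

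## Related Work

For CL over complete configurations, Shivaswamy and Joachims (2015) prove an $O(1/(\alpha\sqrt T))$ bound on the average regret, and an $\Omega(1/\sqrt T)$ lower bound in a dimension that grows with $T$. Goetschalckx, Fern, and Tadepalli (2014) combine the perceptron with locally optimal inference, and our two-part learner follows them. The related problem of contextual recommendation (Gollapudi et al. 2021) is now known to have total regret $\Theta(\sqrt m)$ on the unit ball in dimension $m$ (Sakaue 2026), attainable in polynomial time (Gupta et al. 2026). These results concern the object on which feedback is given. They do not cover a learner that must decide where to ask and is then judged on every part. We know of no earlier lower bound for that problem that is superlinear in $n$ at fixed accuracy.

Local elicitation of generalized additive independent (GAI) utilities uses some queries over complete outcomes to put the subutilities on a common scale (Braziunas and Boutilier 2005). PCL dispenses with such queries. Our lower bound shows that the missing scale is costly even when only a local optimum is sought.

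Exponential lower bounds for local search (Aldous 1983; Babichenko, Dobzinski, and Nisan 2019) concern exact local optima of functions with no norm-bounded linear representation. In our setting approximate local optima take polynomially many rounds, by the standard argument for improvement paths in potential games (Monderer and Shapley 1996). That argument is our upper bound, and the contribution is the matching lower bound.

One ingredient of the construction is a game in which each player has little influence on any other, yet no profile is close to equilibrium. Games of this kind appear in Azrieli and Shmaya (2013). The selection step of our two-part learner is a simple variant of maximum finding with imprecise comparisons (Ajtai et al. 2015; Acharya et al. 2016).

## Method

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$ and the Hamming distance is $\operatorname{dist}$.

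**Setting.** A *problem* consists of a finite set $\mathcal X\subseteq\mathcal X_1\times\dots\times\mathcal X_n$ of configurations, with $n\ge2$, and a feature map $\phi:\mathcal X\to[-D,D]^m$. It has no hard constraints if $\mathcal X$ is the whole product. The set $I_p$ of features that depend on part $p$ has size at most $S$, and these sets cover $[m]$. The *GAI network* joins two parts when they share a feature.

The user has an unknown utility $u^*(x)=\langle w^*,\phi(x)\rangle$ with $\|w^*\|\le W$. The natural unit of utility is
$$B=DW\sqrt S .$$
A *$p$-replacement* of $x$ is a configuration that agrees with $x$ outside part $p$. It moves $\phi$ by at most $2D\sqrt S$, and hence $u^*$ by at most $2B$. Since $m\le nS$, any two configurations differ in utility by at most $2B\sqrt n$.

**Interacting through parts.** The conditional regret $\mathrm{CREG}_p(x)$ is the largest value of $u^*(x')-u^*(x)$ over the $p$-replacements $x'$ of $x$. In round $t$ the learner chooses a configuration $x^t$ and a part $p^t$. A *conditionally $\alpha$-informative* user, with $\alpha\in(0,1]$, returns a $p^t$-replacement $\hat x^t$ such that
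$$u^*(\hat x^t)-u^*(x^t)\ \ge\ \alpha\,\mathrm{CREG}_{p^t}(x^t).$$
She returns $x^t$ itself when this conditional regret is zero. This is the user model of Dragone et al. (2018).

After $T$ rounds the learner outputs a configuration $x^{\rm out}$. The learner knows the problem and may be randomized and computationally unbounded. Unlike PCL, it may change the entire configuration between rounds.

**Keeping the edits.** Our first learner never looks at the features.

> **Algorithm 1 (KEEP).** Start from any $x^1$. In round $t$, choose $p^t$ uniformly at random and set $x^{t+1}=\hat x^t$. Output a uniformly random one of $x^1,\dots,x^T$.

**Letting the user choose.** In the *two-part protocol* the learner shows a configuration $x$ and two parts $p,q$, possibly equal. The user selects one of them, the *winner* of this match, and edits only that part. She gains at least $\alpha\max\{\mathrm{CREG}_p(x),\mathrm{CREG}_q(x)\}$.

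> **Algorithm 2 (DUEL).** Let $K=\lceil\sqrt n\rceil$, $N=\lfloor T/(5n)\rfloor$ and $w^1=0$. In phase $j=1,\dots,N$:
>
> 1. Find a configuration $x^j$ such that no single-part change increases $\langle w^j,\phi\rangle$. All matches of the phase use $x^j$.
> 2. Assign the parts independently and uniformly to $K$ groups. In each nonempty group, play matches and discard losers until one part remains.
> 3. Take as finalists these survivors and $K$ parts sampled independently and uniformly. Play all pairs of distinct finalists, and pick one with the most wins.
> 4. Show that part alone, receive $\hat x^j$, and set $w^{j+1}=w^j+\phi(\hat x^j)-\phi(x^j)$.
>
> Output a uniformly random one of $x^1,\dots,x^N$.

**A hard problem.** The idea of the lower bound is as follows. Every pair of parts divides $M\approx1/\alpha$ tokens between them, and the user values the tokens held by one unknown part $k$. In every configuration the average part lacks half of the tokens it could hold, so the learner has to locate $k$.

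The user, however, takes tokens for whichever part she is shown. When this is not part $k$, she loses a little. She is compensated by correcting a bit of a hidden string attached to the displayed part. Strings of length $d$ contribute order $d\sqrt n$ to $B$, while the tokens contribute order $nM$. We can therefore afford $d\approx M\sqrt n$, which hides $k$ for about $nd\approx n^{3/2}/\alpha$ rounds.

To make this precise, put
$$d=\lceil16T/n\rceil,\qquad M=\lfloor(1+1/\alpha)/2\rfloor,\qquad\lambda=4d+nM .$$
Then $M\ge1$ and $2M-1\le1/\alpha\le3M$.

We describe configurations through *registers*, implemented by additive secret sharing. A register has a finite set of values, identified with a cyclic group, and a nonempty set of parts called its *writers*. Each writer holds one group element, and the value of the register is their sum. The value of a part is the list of the elements it holds, and all lists are allowed.

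Given the other parts, a part can thus set each of its registers freely and cannot affect any other register. The chosen register values determine the value of the part. We use the following registers.

| Register | Values | Writers |
|---|---|---|
| guess $z_p$, for each $p$ | $\{\pm1\}^d$ | $p$ |
| split $(\sigma_{pq},\sigma_{qp})$, for each pair $\{p,q\}$ | nonnegative integers with sum $M$ | $p$ and $q$ |
| checkpoint $(\bar z_p,(\bar\sigma_{pq})_{q\ne p})$, for each $p$ | $\{\pm1\}^d\times\{0,\dots,M\}^{n-1}$ | all parts except $p$ |
| counter $\rho$ | vectors in $\{0,\dots,M\}^n$ with at most one nonzero entry | all parts |

A configuration is *valid* if, for every $p$,
$$\operatorname{dist}(z_p,\bar z_p)\le\rho_p\qquad\text{and}\qquad\sigma_{pq}=\min\{\bar\sigma_{pq}+\rho_p,M\}\quad\text{for all }q\ne p .$$
Validity ties moving a guess away from its checkpoint to taking tokens. Invalid configurations are allowed but penalized. Let $F(x)=\frac18\sum_p\rho_p$ if $x$ is valid, and $F(x)=\lambda$ otherwise.

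For hidden strings $s=(s_1,\dots,s_n)$ with $s_p\in\{\pm1\}^d$, and for $k\in[n]$, define
$$u_{s,k}(x)=-4\sum_{p}\operatorname{dist}(z_p,s_p)+\sum_{q\ne k}\sigma_{kq}-F(x).\tag{1}$$
The reference utility $u_{s,0}$ omits the middle sum. Lemma 4 will express these utilities through features.

**The hard users.** Fix a query $(x,p)$. For $r\in\{0,\dots,M\}$ and $\operatorname{dist}(z,\bar z_p)\le r$, let $x[r,z]$ be the $p$-replacement obtained as follows:

- set $z_p=z$ and $\sigma_{pq}=\min\{\bar\sigma_{pq}+r,M\}$ for all $q\ne p$;
- set $\rho_p=r$ and the other entries of $\rho$ to zero;
- set the checkpoint of every $q\ne p$ to the resulting $(z_q,(\sigma_{qq'})_{q'\ne q})$.

We call these replacements *normal*. They are valid, and they depend only on the parts other than $p$.

The user with utility $u_{s,k}$ answers by the following rule. If $x=x[r,z]$ is normal, she starts from this pair $(r,z)$. Otherwise she starts from $(r,z)=(0,\bar z_p)$. Let $r'=\min\{r+1,M\}$. To *scan* a set of coordinates, she compares $z$ with $s_p$ on them in increasing order, flips the first entry of $z$ that disagrees, and stops.

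1. She scans the coordinates on which $z$ differs from $\bar z_p$.
2. If now $\operatorname{dist}(z,\bar z_p)<r'$, she scans all coordinates.
3. If the second scan takes place and finds no disagreement, the round *exposes* $p$. She then returns a best $p$-replacement: $x$ itself if it is one, and otherwise the first in a fixed order. In all other cases she returns $x[r',z]$, with the updated $z$.

## Analysis

We measure the distance from local optimality by the *local regret*
$$\mathrm{LREG}(x)=\max_{p\in[n]}\mathrm{CREG}_p(x)\in[0,2B].$$
It is zero exactly at the local optima of Dragone et al. (2018).

We begin with PCL. It orders the parts and lets $J_p$ consist of the features in $I_p$ that are not shared with a later part. Starting from $w=0$, it infers the selected part by maximizing $\sum_{i\in J_p}w_i\phi_i$, with the other parts left as in its previous proposal. It then adds $\phi(\hat x^t)-\phi(x^t)$ to $w$ on either $I_p$ or $J_p$. Theorem 1 of Dragone et al. states that
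$$\frac1T\sum_{t=1}^T\mathrm{CREG}_{p^t}(x^t)\le\frac{2DS\|w^*\|}{\alpha\sqrt T}+\frac1{\alpha T}\sum_{t=1}^T\zeta^t,$$
where $\zeta^t$ is the true gain on the features left out of the update. We do not dispute this inequality, but it does not imply convergence.

**Proposition 1.** *Let two parts take values in $\{0,1/\sqrt3,1/\sqrt2,1\}$, with $\phi(x)=(x_1,x_2,(x_1^2+x_2^2)/2)$ and $w^*=(a,a,-1)$, where $a\in\{1/\sqrt3,1/\sqrt2\}$. Let the user's improvements be optimal. Unless PCL infers $a$ on its first visit to the first part of its ordering, all its proposals from the second visit on have local regret above $1/24$.*

*Proof.* Up to a constant, $u^*(x)=-\frac12\sum_p(x_p-a)^2$, so the user always returns $a$. By symmetry let part 1 come first. Then $J_1$ contains only the feature $x_1$, and inference maximizes $w_1x_1$. Each visit to part 1 adds $a-x_1$ to $w_1$, and visits to part 2 leave $w_1$ unchanged.

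Let $v\ne a$ be the first inferred value. By induction, after $j\ge1$ visits $w_1$ equals $ja-v$ minus an integer. Indeed, this number is nonzero because $1,1/\sqrt2,1/\sqrt3$ are linearly independent over $\mathbb Q$, so the next inferred value is $0$ or $1$. Its conditional regret is at least $\frac12(1-1/\sqrt2)^2>1/24$. ∎

On the first visit all four values tie. Any fixed tie-breaking order therefore fails for one of the two users, and uniform tie-breaking fails with probability $3/4$.

Convergence is easily restored by adopting the user's edits.

**Theorem 1.** *For every problem and every conditionally $\alpha$-informative user, KEEP satisfies*
$$\mathbb E\,\mathrm{LREG}(x^{\rm out})\le2B\min\Big\{1,\frac{n^{3/2}}{\alpha T}\Big\}.$$

*Proof.* Given the past, the expected value of $u^*(x^{t+1})-u^*(x^t)$ is at least $\frac\alpha n\sum_p\mathrm{CREG}_p(x^t)\ge\frac\alpha n\mathrm{LREG}(x^t)$. These increments sum to at most $2B\sqrt n$. Divide by $T$, and recall that $\mathrm{LREG}\le2B$. ∎

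We now prove that this bound is optimal. The first lemma describes the replacements available in the hard problem.

**Lemma 1.** *Let the utility be $u_{s,k}$ with $0\le k\le n$, and fix a query $(x,p)$.*

*(a) Every $p$-replacement that is not normal is strictly worse than $x[0,\bar z_p]$.*

*(b) The set of best $p$-replacements is the same for all $k\ne p$, and depends on $s$ only through $s_p$.*

*(c) If $k\ge1$, then $\mathrm{CREG}_k(x)\ge Y_k(x)-M/8$, where $Y_k(x)=\sum_{q\ne k}(M-\sigma_{kq})$.*

*Proof.* (a) A valid replacement with $\rho_q=0$ for all $q\ne p$ is normal, because validity determines the splits of $p$ and all other checkpoints. Any other valid replacement has $\rho_p=0$. It then has the same guesses and splits as $x[0,\bar z_p]$ and a larger value of $F$. An invalid replacement pays $\lambda$, while the first two terms of (1) can change by at most $4d+(n-1)M<\lambda$.

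(b) Up to a term independent of $r$ and $z$,
$$u_{s,k}(x[r,z])=-4\operatorname{dist}(z,s_p)+\psi(r),\tag{2}$$
where
$$\psi(r)=-\frac r8+\begin{cases}\sum_{q\ne p}\min\{\bar\sigma_{pq}+r,M\}&\text{if }k=p,\\-\min\{\bar\sigma_{pk}+r,M\}&\text{if }k\notin\{0,p\},\\0&\text{if }k=0.\end{cases}$$
For $k\ne p$, each increment $\psi(r+1)-\psi(r)$ is $-1/8$ or $-9/8$. For $k=p$, the increments are nonincreasing and at least $-1/8$.

Let $e=\operatorname{dist}(\bar z_p,s_p)$. For fixed $r$, the maximum of (2) is $-4(e-r)_++\psi(r)$. If $k\ne p$, this is strictly increasing up to $r=\min\{e,M\}$ and strictly decreasing afterwards. By (a), the best replacements are the $x[r,z]$ with this $r$ and with $\operatorname{dist}(z,s_p)=e-r$.

(c) Take $p=k$. If $x$ is valid, then $x[M,z_k]$ gives part $k$ all its tokens and keeps every guess, so it gains at least $Y_k(x)-M/8$. If $x$ is invalid, then $x[M,\bar z_k]$ gains at least $Y_k(x)-M/8+\lambda-4d$. ∎

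The small cost of $\rho$ in $F$ is what makes (b) true. Without it, whether the user is satisfied with an exposed part could reveal where $k$ is. Next we check that the hard users obey the model.

**Lemma 2.** *The user with utility $u_{s,k}$ is conditionally $\frac1{2M-1}$-informative, and hence conditionally $\alpha$-informative.*

*Proof.* In an exposing round there is nothing to prove, so consider any other round. Suppose first that $x=x[r,z]$ is normal. Let $\ell=\operatorname{dist}(z,\bar z_p)\le r$, and let $z$ disagree with $s_p$ on $\beta$ of these $\ell$ coordinates. With $e$ as above, $\operatorname{dist}(z,s_p)=e-\ell+2\beta$.

The function $4r+\psi(r)$ is increasing, so (2) is at most $-4(e-M)+\psi(M)$ on every normal replacement. By Lemma 1(a),
$$\mathrm{CREG}_p(x)\le4G+\psi(M)-\psi(r),\qquad\text{where }G=M-\ell+2\beta .$$
Let $c$ be the number of bits the user flips. We claim that $G\le cM$.

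- If $\beta\ge1$, the first scan flips a bit and leaves distance $\ell-1<r'$, so the second scan flips another. Here $c=2$ and $G\le M+\beta\le2M$.
- If $\beta=0$ and $\ell<M$, then $\ell<r'$. Here $c=1$ and $G\le M$.
- If $\beta=0$ and $\ell=M$, then $r=M$ and $c=G=0$. The user returns $x$.

Put $\delta=\psi(r')-\psi(r)\ge-9/8$. The user gains $g=4c+\delta$. There are at most $M-1$ increments of $\psi$ after $r'$, and each is at most $\delta_+$. Therefore
$$\mathrm{CREG}_p(x)\le4cM+\delta+(M-1)\delta_+=g+(M-1)(4c+\delta_+).$$
If $\delta\ge0$, then $4c+\delta_+=g\ge0$. If $\delta<0$, then $r<M$, so $c\ge1$ and $4c\le2g$. In both cases $\mathrm{CREG}_p(x)\le(2M-1)g$. Moreover, $c\ge1$ implies $g>0$, so the user returns $x$ whenever the conditional regret is zero.

If $x$ is not normal, she answers as she would for $x[0,\bar z_p]$. By Lemma 1(a), her gain and the conditional regret both exceed their values at $x[0,\bar z_p]$ by the same positive amount. This preserves the inequality. ∎

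Although these users are informative, they say nothing about $k$ until a part is exposed, and exposing a part is slow.

**Lemma 3.** *Draw $s$ uniformly and run any learner for $T$ rounds against the user with utility $u_{s,0}$. Let $\mathcal E$ be the set of exposed parts. Then $\mathbb E|\mathcal E|\le4T/d\le n/4$. For every $k\in[n]\setminus\mathcal E$, the run against $u_{s,k}$, with the same $s$ and the same random choices of the learner, is identical.*

*Proof.* Sample each entry of $s$ when a scan first inspects it. This suffices to produce the run: by Lemma 1(b), the answer in an exposing round depends on $s$ only through $s_p$, all of which has just been inspected.

Given the past, each first inspection finds a disagreement with probability $1/2$. A disagreement ends its scan, and there are at most $2T$ scans. The expected number of inspected entries is thus at most $4T$. Every exposed part accounts for $d$ of them.

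For the second claim, suppose the two runs agree so far, so that the next query $(x,p)$ is the same. Whether the round exposes $p$ does not depend on $k$. If it does not expose $p$, neither does the answer. If it does, then $p\in\mathcal E$, so $p\ne k$ and the answers agree by Lemma 1(b). ∎

It remains to measure the utilities (1) in the unit $B$.

**Lemma 4.** *Suppose that $S\ge3\max\{n,d\}$, and that $\tau\ge1$ satisfies $d\le49\tau M\sqrt n$. There is one feature map, bounded by $D$ and with $|I_p|\le S$, in which every $u_{s,k}$ is linear up to an additive constant, with weights of norm less than $540\,nM\tau/(D\sqrt S)$.*

*Proof.* Use three families of functions with values in $[-1,1]$: the entries of the guesses, the ratios $\sigma_{pq}/M$ for $p<q$, and $F/\lambda$. A part affects $h=d$, $h=n-1$ and $h=1$ members of these families, respectively. Since $-4\operatorname{dist}(z_p,s_p)=2\langle z_p,s_p\rangle-2d$, the nonzero coefficients in (1) are $\pm2$ on $nd$ functions, $\pm M$ on at most $n-1$ functions, and $-\lambda$ on one.

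Multiply each function by $D$ and include it $\lfloor S/(3h)\rfloor\ge S/(6h)$ times, dividing its coefficient evenly among the copies. Then $|I_p|\le S$, and a coefficient $\gamma$ contributes at most $6h\gamma^2/(D^2S)$ to the squared norm. As $\lambda^2\le16nd^2+2n^2M^2$,
$$D^2S\|w\|^2\le6\big(4nd^2+n^2M^2+\lambda^2\big)\le6\big(20nd^2+3n^2M^2\big)<(540\,nM\tau)^2 .$$
The last step uses $6(20\cdot49^2+3)<540^2$. ∎

Every part has private features, as PCL requires. Apart from the copies of $F$, each feature involves at most two parts. We can now prove the main result.

**Theorem 2.** *Let $n\ge2$, $T\ge1$, $\alpha\in(0,1]$, $D,W>0$ and $S\ge3\max\{n,\lceil16T/n\rceil\}$. There is a problem without hard constraints on which, for every learner that queries one part per round, some deterministic conditionally $\alpha$-informative user forces*
$$\mathbb E\,\mathrm{LREG}(x^{\rm out})\ \ge\ 10^{-4}\,B\min\Big\{1,\frac{n^{3/2}}{\alpha T}\Big\}.$$

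*Proof.* Draw $s$ and $k\in[n]$ uniformly and independently. Let $x^0$ and $\mathcal E$ be the output and the exposed set of the run against $u_{s,0}$. Both are independent of $k$. By Lemmas 3 and 1(c), the run against $u_{s,k}$ satisfies
$$\mathrm{LREG}(x^{\rm out})\ \ge\ Y_k(x^0)-\frac M8-(n-1)M\cdot\mathbf 1[k\in\mathcal E].$$
When $k\in\mathcal E$, this holds because the right side is negative.

Each pair of parts contributes exactly $M$ to $\sum_kY_k(x^0)$, so $\mathbb E\,Y_k(x^0)=(n-1)M/2$. Also $\Pr[k\in\mathcal E]\le1/4$. Hence
$$\mathbb E\,\mathrm{LREG}(x^{\rm out})\ge\frac{(n-1)M}4-\frac M8\ge\frac{nM}{16},$$
and the same bound holds for some fixed $(s,k)$.

Let $\tau=\max\{1,\alpha T/n^{3/2}\}$. Since $d\le16T/n+1$ and $1/M\le3\alpha$, we have $d/(M\sqrt n)\le48\alpha T/n^{3/2}+1\le49\tau$. Multiply the utility by $B/(540\,nM\tau)$. By Lemma 4 its weights now have norm at most $W$, and Lemma 2 is unaffected by scaling. The expected local regret becomes at least $B/(8640\,\tau)$. ∎

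Theorems 1 and 2 give the minimax rate. For fixed $\alpha$ and fixed $\varepsilon<10^{-4}$, reaching expected local regret $\varepsilon B$ takes $\Theta(n^{3/2})$ rounds, and for large $n$ this is so already with $S=3n$. The lower bound also applies to the average local regret of the queried configurations, since a learner may output one of them at random.

The same arguments show how the cost depends on the size of the groups of coupled parts.

**Proposition 2.** *If every connected component of the GAI network has at most $b$ parts, then KEEP satisfies*
$$\mathbb E\,\mathrm{LREG}(x^{\rm out})\le2B\Big(\frac{n\sqrt b}{\alpha T}\Big)^{1/2}.$$
*Conversely, if $b\ge2$ divides $n$ and $S\ge3\max\{b,\lceil16T/n\rceil\}$, then Theorem 2 holds for such problems with $n\sqrt b$ in place of $n^{3/2}$.*

The proof is in the Supplementary Material. Under these conditions, the worst-case cost of a small fixed relative accuracy is $\Theta(\sqrt b/\alpha)$ rounds per part.

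Finally, the hard users can hide $k$ only because they never have to weigh one part against another. The two-part protocol makes them do so.

**Theorem 3.** *In the two-part protocol, for every problem and every $T\ge5n$, DUEL uses at most $T$ rounds and satisfies*
$$\mathbb E\,\mathrm{LREG}(x^{\rm out})\le\frac{6B}{\alpha^4\sqrt{\lfloor T/(5n)\rfloor}} .$$

The proof, also in the Supplementary Material, shows that each phase finds an edit with expected gain at least $\alpha^4\mathrm{LREG}(x^j)/3$ and then applies the perceptron bound. The theorem counts interactions only, and step 1 of DUEL may be computationally expensive.

At fixed $\alpha$ and small fixed relative accuracy, the user thus inspects $O(n)$ parts in total when they come in pairs. When they come one at a time, she inspects $\Omega(n^{3/2})$ in the worst case.

## Conclusion

We determined the minimax rate at which single-part improvements lead to a local optimum, provided that parts may affect order $n+T/n$ features. PCL need not converge, and no repair of it can beat keeping the user's edits by more than a constant factor in this worst case. A small change in the interaction, letting the user choose between two parts, saves a factor of order $\sqrt n$ at fixed $\alpha$ and accuracy.

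These results do not rule out large benefits from learning on more structured problems. Our construction needs large parts and one function that depends on all of them. We do not know whether a superlinear lower bound at fixed accuracy holds for parts of bounded size, for purely pairwise utilities, or for GAI networks of bounded degree.

## Supplementary Material

### Proof of Proposition 2

*Upper bound.* For a component $C$, let $u_C$ be the portion of $u^*$ carried by the features of $C$. Let $B_C$ be $D\sqrt S$ times the norm of the corresponding weights, so that $\sum_CB_C^2\le B^2$. Put
$$L_C=\max_{p\in C}\mathrm{CREG}_p(x^{\rm out})\le2B_C .$$
An edit in $C$ changes only $u_C$, and other edits do not change it. The range of $u_C$ is at most $2B_C\sqrt b$. Applying the proof of Theorem 1 to $u_C$ gives $\mathbb E L_C\le2B_C\,n\sqrt b/(\alpha T)$. Therefore
$$\mathbb E\big[\mathrm{LREG}(x^{\rm out})^2\big]\le\sum_C2B_C\,\mathbb EL_C\le\frac{4B^2n\sqrt b}{\alpha T},$$
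and Jensen's inequality proves the claim.

*Lower bound.* Take $n/b$ disjoint copies of the hard problem on $b$ parts, keeping $d=\lceil16T/n\rceil$ and $M$ as before. Draw all hidden strings uniformly, and draw $k$ uniformly from all $n$ parts. The utility is a sum over the copies. The copy containing $k$ contributes $u_{s,k}$, and every other copy contributes $\theta u_{s,0}$ for a small $\theta>0$. The user answers by the rule of the copy containing the displayed part, so Lemma 2 applies.

Let the reference run use the rule for $u_{s,0}$ in every copy. The proof of Lemma 3 is unchanged and gives $\Pr[k\in\mathcal E]\le1/4$. The average of $Y_k$, computed within the copy of $k$, is $(b-1)M/2$. As in Theorem 2, the expected local regret is at least $bM/16$.

Set $\tau=\max\{1,\alpha T/(n\sqrt b)\}$, so that $d\le49\tau M\sqrt b$, and apply Lemma 4 to each copy. Its inequality is strict, so for small enough $\theta$ the total weight norm is at most $540\,bM\tau/(D\sqrt S)$. Rescaling gives expected local regret at least $B/(8640\,\tau)$. ∎

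### Proof of Theorem 3

We have $n\le K^2\le2n$. A phase uses at most $n-1$ rounds in step 2, at most $K(2K-1)\le4n$ in step 3, and one in step 4. The total is at most $5nN\le T$.

Fix a phase and condition on its past. Write $L=\mathrm{LREG}(x^j)$, let $p^*$ attain this maximum, and let $H=\{p:\mathrm{CREG}_p(x^j)\ge\alpha L\}$. The conditional regret of the winner of a match is at least $\alpha$ times that of the loser. In particular, $p^*$ can lose only to a member of $H$.

- If $|H|\le K/2$, then with probability at least $1/2$ no other member of $H$ joins the group of $p^*$. In that case $p^*$ is a finalist.
- If $|H|>K/2$, the sample in step 3 misses $H$ with probability at most $e^{-K|H|/n}\le e^{-1/2}<2/3$.

So with probability at least $1/3$ some finalist $f$ belongs to $H$.

A finalist with the most wins either equals $f$, beats $f$, or beats a finalist that beats $f$. Otherwise $f$ would have more wins. Its conditional regret is therefore at least $\alpha^3L$, and the edit in step 4 gains at least $\alpha^4L$. Gains are never negative, so $v^j=\phi(\hat x^j)-\phi(x^j)$ satisfies
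$$\mathbb E\langle w^*,v^j\rangle\ge\frac{\alpha^4}3\,\mathbb E\,\mathrm{LREG}(x^j).$$

By step 1, $\langle w^j,v^j\rangle\le0$, and we also have $\|v^j\|\le2D\sqrt S$. Thus $\|w^{N+1}\|^2\le4D^2SN$, and by the Cauchy–Schwarz inequality
$$\sum_{j=1}^N\langle w^*,v^j\rangle=\langle w^*,w^{N+1}\rangle\le2B\sqrt N .$$
Taking expectations and dividing by $N$ gives $\mathbb E\,\mathrm{LREG}(x^{\rm out})\le6B/(\alpha^4\sqrt N)$. ∎
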